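\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Self-Normalized Confidence Bound Revisited}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The standard confidence intervals for least squares on adaptively collected data are wider than fixed-design intervals by the square root of the elliptical potential. We show that this potential splits exactly into one share per observation, and that a prediction only pays for the shares of the observations it uses. The resulting bound holds in any Hilbert space, for all times and directions at once, and a term of this form is unavoidable. For Mat\'ern kernels of integer or half-integer smoothness, it makes optimism around a single kernel ridge regression minimax optimal up to logarithms.
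\end{abstract}

\section{Introduction}

Let $V_t$ be the regularized covariance matrix of covariates $u_1,\dots,u_{t-1}$. The elliptical potential
\[
\Gamma_T=\sum_{t=1}^T\|u_t\|^2_{V_t^{-1}}
\]
enters the analysis of optimistic bandit algorithms twice. It bounds the sum of the standard errors of the chosen actions. It is also the price of adaptivity in the confidence interval for the ridge estimator,
\begin{equation}\label{eq:classical}
|\ip{x}{\hat\theta_t-\theta}|\lesssim \|x\|_{V_t^{-1}}\sqrt{\Gamma_{t-1}+\log(1/\delta)},
\end{equation}
see \citet{lai1982}, \citet{abbasi2011} and \citet{chowdhury2017}. The resulting regret bound $\Gamma_T\sqrt T$ can be superlinear for Mat\'ern kernels, and \citet{vakili2021open} asked whether the interval can be tightened. In general, the factor multiplying $\|x\|_{V_t^{-1}}$ cannot be reduced \citep{lattimore2023}; see also \citet{khamaru2021} and \citet{lin2023}.

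We therefore change the shape of the interval. We prove that adaptive noise acts on the estimator like a bounded perturbation of each observation, and that the squared sizes of these perturbations sum to $\Gamma_{t-1}$, up to a logarithm. Up to that logarithm, \eqref{eq:classical} is what remains of our bound after an application of Cauchy--Schwarz. We then show that, for Mat\'ern kernels, this step accounts for the whole polynomial loss in the regret bound.

Our starting point is the study of the potentials $\|u_t\|_{V_{t+1}^{-p}}$ by \citet{carpentier2020}, who found that the logarithm of the horizon disappears for $p>1$. We use an operator version of the case $p=2$. This case also underlies the early consistency proofs for designs with bounded condition number, which combine the martingale $\sum_tV_{t+1}^{-1}u_t\eta_t$ with summation by parts \citep{anderson1976,anderson1979}. Our new step is to test the tail of that martingale after time $s$ against $u_s$ itself. This gives scalar martingales whose variances involve neither the dimension nor the condition number.

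\section{Setting and problem}

Let $\cH$ be a separable Hilbert space and $(\cF_t)_{t\ge0}$ a filtration. We observe
\[
y_t=\ip{u_t}{\theta}+\eta_t,\qquad t\ge1,
\]
where $\theta\in\cH$ is unknown and $u_t$ is $\cF_{t-1}$-measurable with $\|u_t\|\le1$. The noise $\eta_t$ is $\cF_t$-measurable and satisfies $\E[e^{\mu\eta_t}\mid\cF_{t-1}]\le e^{\mu^2/2}$ for all $\mu\in\R$. We write $uu^\top$ for the operator $x\mapsto\ip{u}{x}u$ and $\|x\|_A^2=\ip{x}{Ax}$. For $\lambda\ge1$, put
\[
V_t=\lambda I+\sum_{s<t}u_su_s^\top,\qquad
\hat\theta_t=V_t^{-1}\sum_{s<t}y_su_s,\qquad
g_t=V_t^{-1}u_t,
\]
and $\sigma_t=\|u_t\|_{V_t^{-1}}\le 1$. The potential $\Gamma_T=\sum_{t\le T}\sigma_t^2$ lies between $\log\det(V_{T+1}/\lambda)$ and twice this quantity.

We treat the regularizer as additional observations. Let $e_1,e_2,\dots$ be the Gram--Schmidt orthonormalization of $u_1,u_2,\dots$, with $e_s=0$ when $u_s$ lies in the span of its predecessors. Round $s$ contributes two vectors,
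\[
v_{s,1}=u_s,\qquad v_{s,2}=\sqrt\lambda\,e_s .
\]
For $t\ge s$, the \emph{share} of $v_{s,i}$ is the decrease of its squared standard error since it arrived:
\[
\tau_{s,i}(t)^2=\|v_{s,i}\|^2_{V_s^{-1}}-\|v_{s,i}\|^2_{V_t^{-1}} .
\]
The quantity that will replace $\|x\|_{V_t^{-1}}\sqrt{\Gamma_{t-1}}$ is
\begin{equation}\label{eq:Z}
Z_t(x)=\sum_{s<t}\sum_{i=1}^2|\ip{x}{V_t^{-1}v_{s,i}}|\;\tau_{s,i}(t).
\end{equation}
Here $\ip{x}{V_t^{-1}u_s}$ is the weight of $y_s$ in the prediction $\ip{x}{\hat\theta_t}$. The value $Z_t(x)$ depends only on the inner products among $x,u_1,\dots,u_{t-1}$, so it can be computed from a kernel. The next lemma collects the deterministic facts that we need.

\begin{lemma}\label{lem:shares}
For all $s\le t$ and $x\in\cH$,
\begin{gather}
\sum_{r=s}^{t-1}\frac{g_rg_r^\top}{1+\sigma_r^2}=V_s^{-1}-V_t^{-1},
\qquad\text{and hence}\qquad \sum_{r\ge1}g_rg_r^\top\preceq\frac2\lambda I,\label{eq:operator}\\
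u_t=\sum_{s\le t}\sum_i\frac{\ip{v_{s,i}}{g_t}}{1+\sigma_t^2}\,v_{s,i},\label{eq:expansion}\\
\sum_{s<t}\sum_i\ip{x}{V_t^{-1}v_{s,i}}^2\le\|x\|^2_{V_t^{-1}},
\qquad
\sum_{s<t}\sum_i\tau_{s,i}(t)^2=\Gamma_{t-1}.\label{eq:sums}
\end{gather}
In particular, $Z_t(x)\le\|x\|_{V_t^{-1}}\sqrt{\Gamma_{t-1}}$.
\end{lemma}

\begin{proof}
The Sherman--Morrison formula gives
\[
V_r^{-1}-V_{r+1}^{-1}=\frac{g_rg_r^\top}{1+\sigma_r^2},\qquad V_{r+1}g_r=(1+\sigma_r^2)u_r .
\]
Summing the first identity proves \eqref{eq:operator}. The operator $\sum_{s\le t}\sum_iv_{s,i}v_{s,i}^\top$ is at most $V_{t+1}$, which gives the inequality in \eqref{eq:sums}. It agrees with $V_{t+1}$ on the span of $u_1,\dots,u_t$. This span contains $g_t$, and \eqref{eq:expansion} follows. Finally,
\[
\sum_{s<t}\sum_i\tau_{s,i}(t)^2
=\sum_{r<t}\sum_{s\le r}\sum_i\frac{\ip{v_{s,i}}{g_r}^2}{1+\sigma_r^2}
=\sum_{r<t}\ip{u_r}{g_r}=\Gamma_{t-1}.\qedhere
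\]
\end{proof}

In $\R^d$, the trace of \eqref{eq:operator} gives $\sum_t\|u_t\|^2_{V_{t+1}^{-2}}\le d/\lambda$, which yields the case $p=2$ of \citet{carpentier2020}.

\subsection{Main results}

Fix $\delta\in(0,1)$ and define
\[
Q_t=1+\Gamma_{t-1}+\dim\operatorname{span}(u_1,\dots,u_{t-1}),\qquad
\ell_t=2\log(6Q_t^3/\delta).
\]
We always have $Q_t\le2t$. In $\R^d$ we have $Q_t=O(d\log t)$, so $\ell_t$ grows at most like $\log\log t$.

\begin{proposition}[Localized self-normalized bound]\label{prop:main}
With probability at least $1-\delta$, for all $t\ge1$ and all $x\in\cH$,
\[
|\ip{x}{\hat\theta_t-\theta}|\le
\big(\sqrt\lambda\|\theta\|+1+\sqrt{\ell_t}\big)\|x\|_{V_t^{-1}}+\sqrt{\ell_t}\,Z_t(x).
\]
\end{proposition}

The first term has the form of a fixed-design interval, and the second is the price of adaptivity. By Lemma~\ref{lem:shares}, the width exceeds that of \eqref{eq:classical} by at most a factor of order $\sqrt{\ell_t}$, and the two intervals can be intersected.

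The width can also be much smaller. Suppose that $\lambda=1$, that the covariates are canonical basis vectors of $\R^d$, and that $x$ is one that has been played $N$ times. Then $Z_t(x)\le(1+2\sqrt N)/(N+1)$. The width is of order $\sqrt{\log(d\log(t)/\delta)/N}$, as for multi-armed bandits, where \eqref{eq:classical} can give $\sqrt{d\log(t)/N}$.

Our second result is an elliptical potential lemma for $Z_t$. Let $K$ be a Mat\'ern kernel of smoothness $\nu$ on $[0,1]^D$, with $K(z,z)=1$. Let $\cH$ be its reproducing kernel Hilbert space, $\phi(z)=K(z,\cdot)$ and $\lambda=1$. In this setting, $c$ and $C$ denote positive constants that depend only on $\nu$, $D$ and the length scale.

\begin{proposition}[Localized Elliptical Potential Lemma]\label{prop:matern}
Assume that $2\nu$ is a positive integer. For all $T\ge2$ and all $z_1,\dots,z_T\in[0,1]^D$, with $u_t=\phi(z_t)$,
\[
\sum_{t=1}^TZ_t(u_t)^2\le C\,\Gamma_T\log^3T
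\qquad\text{and}\qquad
\Gamma_T\le C\,T^{\frac{D}{2\nu+D}}\log T .
\]
\end{proposition}

Lemma~\ref{lem:shares} alone would give $\Gamma_T^2$ in the first inequality. No spacing or regularity of the points is assumed. The second inequality is the known rate of the information gain \citep{vakili2021gain}, which our proof yields along the way.

Now consider a bandit with mean reward $z\mapsto\theta(z)$, where $\|\theta\|\le L$. At time $t$ the learner receives a nonempty compact set $\mathcal A_t\subset[0,1]^D$, which may depend on the past. It plays a maximizer $z_t$ of $\hat\theta_t(z)+b_t(z)$ over $\mathcal A_t$, where
\[
b_t(z)=(L+1+\sqrt{\ell_t})\|\phi(z)\|_{V_t^{-1}}+\sqrt{\ell_t}\,Z_t(\phi(z)).
\]

\begin{corollary}\label{cor:ucb}
Assume that $2\nu$ is a positive integer. With probability at least $1-\delta$, for all $T\ge2$,
\[
\sum_{t=1}^T\Big(\max_{z\in\mathcal A_t}\theta(z)-\theta(z_t)\Big)
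\le C\big(L+\sqrt{\log(T/\delta)}\big)\,T^{\frac{\nu+D}{2\nu+D}}\log^2T .
\]
\end{corollary}

\begin{proof}
On the event of Proposition~\ref{prop:main}, round $t$ has regret at most $2b_t(z_t)$. By Cauchy--Schwarz, the total is at most
\[
2(L+1+\sqrt{\ell_T})\sqrt{T\Gamma_T}+2\Big(\ell_TT\sum_{t\le T}Z_t(u_t)^2\Big)^{1/2}.
\]
It remains to apply Proposition~\ref{prop:matern} and $Q_T\le2T$.
\end{proof}

The exponent of $T$ matches the lower bound of \citet{scarlett2017}. To our knowledge, the best earlier exponent for optimism around a single kernel ridge regression was $\frac{\nu+2D}{2\nu+2D}$ \citep{whitehouse2023}. The optimal exponent was already attained by methods that restore independence through sample splitting or batching \citep{valko2013,li2022}, or that fit separate models on a partition of the domain \citep{liu2021,vakili2023}. The rule above fits one model to all the data, does not know the horizon, and is defined by the same formula for every kernel.

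The two propositions are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}.

\subsection{Discussion on the optimality of the localized bound}

A non-adaptive design creates no bias from the noise, so $Z_t$ cannot be a lower bound on every trajectory. The relevant question is how much bias a little adaptivity can add to a given design. Lower bounds such as those of \citet{lattimore2023} and \citet{lin2023} use specially constructed covariates. The next lemma applies to any collection of covariates that dominates the regularizer, and to any fixed direction.

\begin{lemma}\label{lem:lower}
Let $a_1,\dots,a_N\in\R^d$ have norm at most $1$ and satisfy $G:=\sum_ja_ja_j^\top\succeq\lambda I$. Fix $x\in\R^d$ and put
\[
W=\lambda I+\tfrac32G,\qquad
\Lambda=\sum_{j=1}^N|\ip{x}{W^{-1}a_j}|\,\|a_j\|_{W^{-1}} .
\]
Let $\theta=0$ and let the noise be independent standard Gaussian. There are weights $\omega_j\in[0,1]$, depending on $y_1,\dots,y_N$, such that the design $u_j=a_j$, $u_{N+j}=\sqrt{\omega_j}\,a_j$ satisfies
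\[
\big|\E\ip{x}{\hat\theta_{2N+1}-\theta}\big|\ge\frac{c_0\,\Lambda}{\log(2d)}
\]
for a universal constant $c_0>0$.
\end{lemma}

\begin{proof}
Let $S=\sum_{j\le N}y_ja_j$, which is Gaussian with covariance $G$. Let $\varsigma_j$ be minus the sign of $\ip{x}{W^{-1}a_j}\ip{a_j}{W^{-1}S}$. For $\epsilon\in[-1,1]$, take $\omega_j=(1+\epsilon\varsigma_j)/2$. Then $V_{2N+1}=W+\epsilon A$, where $A=\frac12\sum_j\varsigma_ja_ja_j^\top$ lies between $-W/3$ and $W/3$. The noise of the second pass is conditionally centered, so the bias is
\[
F(\epsilon)=\E\ip{x}{(W+\epsilon A)^{-1}S}=\sum_{k\ge0}F_k\epsilon^k,
\qquad |F_k|\le3^{-k}\sqrt d\,\|x\|_{W^{-1}} .
\]
Since $G\succeq\frac25W$,
\[
F_1=\frac12\sum_j|\ip{x}{W^{-1}a_j}|\;\E|\ip{a_j}{W^{-1}S}|
\ge\frac12\sqrt{\frac2\pi\cdot\frac25}\,\Lambda\ge\frac\Lambda4 .
\]
For the same reason, $\Lambda\|x\|_{W^{-1}}\ge\sum_j\ip{x}{W^{-1}a_j}^2\ge\frac25\|x\|^2_{W^{-1}}$.

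Bernstein's inequality states that $|P'(0)|\le J\max_{[-1,1]}|P|$ for every polynomial $P$ of degree at most $J$. Applied to the Taylor polynomial of $F$, it gives
\[
\frac\Lambda4\le J\max_{[-1,1]}|F|+\frac54J3^{-J}\sqrt d\,\Lambda .
\]
Choose $J=O(\log(2d))$ with $J3^{-J}\sqrt d\le1/10$. Then $\max|F|\ge\Lambda/(8J)$.
\end{proof}

For the balanced weights $\omega_j=1/2$, the second pass contributes at most $\Lambda$ to $Z_{2N+1}(x)$. That contribution can thus be turned into actual bias, up to a factor $\log(2d)$, while the final covariance matrix changes by at most a third.

For example, take $\lambda=1$ and let the $a_j$ be the canonical basis. Then $\Lambda=(2/5)^{3/2}\|x\|_1$, and $Z_{2N+1}(x)\le\frac32\|x\|_1$ on every trajectory. Proposition~\ref{prop:main} is then tight up to logarithms for each $x$, whereas \eqref{eq:classical} gives $\sqrt d\,\|x\|_2$.

\section{Proof of Proposition~\ref{prop:main}}\label{sec:proof1}

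\begin{proof}
For $t\ge s$, define
\[
M_{s,i}(t)=\sum_{r=s}^{t-1}\frac{\ip{v_{s,i}}{g_r}}{1+\sigma_r^2}\,\eta_r .
\]
Multiplying \eqref{eq:expansion} by the noise and summing over time gives the central identity
\begin{equation}\label{eq:identity}
\sum_{r<t}\eta_ru_r=\sum_{s<t}\sum_iM_{s,i}(t)\,v_{s,i}.
\end{equation}
Pairs $(s,i)$ with $v_{s,i}=0$ contribute nothing and are omitted from now on.

We first bound each $M_{s,i}$. Put
\[
q_{s,i}=\|v_{s,i}\|^2_{V_s^{-1}},\qquad \rho_{s,i}=q_{s,i}/Q_{s+1}^2 .
\]
These variables and $Q_{s+1}$ are $\cF_{s-1}$-measurable. We have $q_{s,1}=\sigma_s^2$, and $q_{s,2}=1$ when $e_s\ne0$. Hence $\sum_iq_{s,i}=Q_{s+1}-Q_s$, and
\begin{equation}\label{eq:rho}
\sum_{s,i}\rho_{s,i}\le\sum_{s\ge1}\Big(\frac1{Q_s}-\frac1{Q_{s+1}}\Big)\le1 .
\end{equation}

Fix $(s,i)$ and drop these indices. By \eqref{eq:operator}, the increment $\tau(r+1)^2-\tau(r)^2$ equals $\ip{v}{g_r}^2/(1+\sigma_r^2)$. It is $\cF_{r-1}$-measurable and is at least the square of the coefficient of $\eta_r$ in $M$. So for every $\mu$, the process $\exp(\mu M(t)-\mu^2\tau(t)^2/2)$, $t\ge s$, is a supermartingale for $(\cF_{t-1})_{t\geq s}$.

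Following \citet{robbins1970}, we condition on $\cF_{s-1}$ and average over a centered Gaussian $\mu$ of variance $1/\rho$. This shows that
\[
\sqrt{\frac{\rho}{\rho+\tau(t)^2}}\;\exp\Big(\frac{M(t)^2}{2(\rho+\tau(t)^2)}\Big)
\]
is a nonnegative supermartingale starting from $1$. Let
\[
X_{s,i}=\sup_{t\ge s}\frac{M_{s,i}(t)^2}{\rho_{s,i}+\tau_{s,i}(t)^2}.
\]
Since $\rho+\tau(t)^2\le2q$, Ville's maximal inequality gives
\[
\mathbb P(X_{s,i}>y\mid\cF_{s-1})\le\sqrt2\,Q_{s+1}e^{-y/2}\qquad\text{for all }y\ge0 .
\]

Next we control the total excess over the thresholds,
\[
O=\sum_{s,i}o_{s,i},\qquad o_{s,i}=2q_{s,i}\,(X_{s,i}-\ell_{s+1})_+ .
\]
Integrating the tail bound yields
\[
\E[o_{s,i}\mid\cF_{s-1}]\le4\sqrt2\,q_{s,i}Q_{s+1}e^{-\ell_{s+1}/2}\le\delta\rho_{s,i}.
\]
By \eqref{eq:rho} and Markov's inequality, $O\le1$ with probability at least $1-\delta$. We work on this event.

As $\ell_t$ is nondecreasing, for all $s<t$ we have
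\[
|M_{s,i}(t)|\le\sqrt{\ell_t}\,\tau_{s,i}(t)+\sqrt{\ell_t\rho_{s,i}}+\sqrt{o_{s,i}} .
\]
Take the inner product of \eqref{eq:identity} with $V_t^{-1}x$ and insert this bound. The first term gives $\sqrt{\ell_t}Z_t(x)$. For the other two, use Cauchy--Schwarz with \eqref{eq:sums}, \eqref{eq:rho} and $O\le1$. We obtain
\[
\Big|\Big\langle x,V_t^{-1}\sum_{r<t}\eta_ru_r\Big\rangle\Big|
\le\sqrt{\ell_t}\,Z_t(x)+(\sqrt{\ell_t}+1)\|x\|_{V_t^{-1}} .
\]
To conclude, note that $\hat\theta_t-\theta=V_t^{-1}\sum_{r<t}\eta_ru_r-\lambda V_t^{-1}\theta$ and that $\lambda|\ip{x}{V_t^{-1}\theta}|\le\sqrt\lambda\|\theta\|\|x\|_{V_t^{-1}}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:matern}}\label{sec:proof2}

Choose $n\in\{D,D+1\}$ such that $m=\nu+n/2$ is an integer, and view $[0,1]^D$ as a subset of $\R^n$. The Mat\'ern kernel is the same function of the distance in every dimension, and the proposition only involves the Gram matrix. We may therefore take $\cH$ to be the space associated with $K$ on $\R^n$.

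The spectral density of $K$ is proportional to $(\kappa^2+|\xi|^2)^{-m}$ for some $\kappa>0$. Thus $\cH$ is the Sobolev space $H^m(\R^n)$, with inner product
\begin{equation}\label{eq:sobolev}
\ip{f}{h}=E_{\R^n}(f,h),\qquad
E_U(f,h)=\sum_{|\alpha|\le m}c_\alpha\int_U\partial^\alpha f\,\partial^\alpha h,
\end{equation}
where all $c_\alpha>0$ \citep[Chapter~10]{wendland2005}. We write $E_U(f)=E_U(f,f)$. Cubes are half-open, and $jB$ is the cube concentric with $B$ whose side is $j$ times as long.

Define a $T\times T$ matrix $a$ by
\[
a_{ts}=\big(g_t(z_s)^2+\ip{g_t}{e_s}^2\big)^{1/2}\quad\text{if }s<t,
\qquad a_{ts}=0\quad\text{otherwise}.
\]
The proof rests on Lemma~\ref{lem:screening} in the next section. It states that every cube $B$ of side $R\in[1/(2T),2]$ satisfies
\begin{align}
\sum_{t:\,z_t\in3B}\sigma_t^2&\le C\log T+CR^{2\nu}\,\#\{t:z_t\in3B\},\label{eq:near}\\
\sum_{t:\,z_t\notin3B}\ \sum_{s:\,z_s\in B}a_{ts}^2&\le C\log T.\label{eq:far}
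\end{align}

\begin{proof}[Proof of Proposition~\ref{prop:matern}]
Cover $[0,1]^D$ by $O(R^{-D})$ cubes of a grid of side $R=T^{-1/(2\nu+D)}$. Each point lies in at most $3^n$ of the enlarged cubes. Summing \eqref{eq:near} gives $\Gamma_T\le C(R^{-D}\log T+TR^{2\nu})$, which is the second claim.

For the first claim, let $\bar\tau_s^2=\sum_i\tau_{s,i}(T+1)^2$. Shares increase with time, so $Z_t(u_t)\le(a\bar\tau)_t$. By \eqref{eq:sums}, $\|\bar\tau\|_2^2=\Gamma_T$. It suffices to show that
\begin{equation}\label{eq:opnorm}
\|a\|_{\mathrm{op}}\le C\log^{3/2}T .
\end{equation}

Let $J=1+\lceil\log_2T\rceil$. For $0\le j\le J$, let $B_j(s)$ be the dyadic subcube of $[0,2)^n$ of side $2^{1-j}$ that contains $z_s$. The cubes $3B_j(s)$ decrease with $j$, and the first contains all the points. Hence
\[
a=a^{(1)}+\dots+a^{(J)}+a^{*},
\]
where $a^{(j)}$ keeps the entries with $z_t\in3B_{j-1}(s)\setminus3B_j(s)$, and $a^*$ keeps those with $z_t\in3B_J(s)$.

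Split the columns of $a^{(j)}$ into blocks $a^{(j)}_B$ according to the cube $B=B_j(s)$. By \eqref{eq:far}, each block has squared Frobenius norm at most $C\log T$. Each row is nonzero in at most $6^n$ blocks. So for every $w\in\R^T$,
\[
\|a^{(j)}w\|_2^2\le6^n\sum_B\|a^{(j)}_B\|_F^2\sum_{s:\,z_s\in B}w_s^2\le C\|w\|_2^2\log T .
\]

The same argument applies to $a^*$. Indeed, $\sum_sa_{ts}^2\le\sigma_t^2$ by \eqref{eq:sums}. The finest cubes have side $R\le1/T$, so $TR^{2\nu}\le1$, and \eqref{eq:near} bounds the squared Frobenius norm of each block by $C\log T$. Adding the $J+1$ operator norms proves \eqref{eq:opnorm}.
\end{proof}

\section{Technical Results}

We keep the notation of Section~\ref{sec:proof2}. Energy inequalities are a classical way to show that distant regions interact weakly, both for inverses of elliptic operators \citep{bebendorf2003} and for kernel matrices on well-spread points \citep{schafer2021}. Here the points are arbitrary, and the operator $V_t$ changes at every round. Inequality \eqref{eq:operator} is what allows us to sum over time.

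\begin{lemma}\label{lem:screening}
Inequalities \eqref{eq:near} and \eqref{eq:far} hold for every cube $B\subset\R^n$ of side $R\in[1/(2T),2]$.
\end{lemma}

\begin{proof}
We pass to the functions that vanish on a small grid near $B$. This costs $O(\log T)$, after which the sum in \eqref{eq:far} is bounded by a constant.

\emph{Step 1: the grid.} For $b\in B$, let $\cG=b+\frac Rm\{0,\dots,m-1\}^n$. This set lies in $3B$ and has $k=m^n$ points. Put $\varrho=R/(4mT)$. The first coordinate of $b$ ranges over an interval of length $R$. The values for which some point of $\cG$ has its first coordinate within $\varrho$ of that of some $z_t$ have measure at most $2\varrho mT=R/2$. We can thus fix $b$ so that $\cG$ is at distance at least $\varrho$ from all the $z_t$.

Let $\cH^0$ be the subspace of functions vanishing on $\cG$, and let $P$ be the orthogonal projection onto it. By Lemma~\ref{lem:bh}, any $f\in\cH^0$ is within $CR^\nu\|f\|$ of a polynomial of degree less than $m$, uniformly on $3B$. This polynomial is $O(R^\nu\|f\|)$ on $\cG$, hence on $3B$ by Lagrange interpolation. Therefore
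\begin{equation}\label{eq:small}
\|P\phi(z)\|\le CR^\nu\qquad\text{for all }z\in3B .
\end{equation}
Define $g_t^0$, $\sigma_t^0$ and $e_t^0$ from the sequence $(Pu_t)$ as $g_t$, $\sigma_t$ and $e_t$ were defined from $(u_t)$. The functions $g_t^0$ and $e_t^0$ belong to $\cH^0$.

\emph{Step 2: comparing $g_t$ with $g_t^0$.} For the inner product $\ip{\cdot}{V_t\,\cdot}$, evaluation at $z_t$ is represented by $g_t$ on $\cH$ and by $g_t^0$ on $\cH^0$. So $g_t^0$ is the projection of $g_t$ for this inner product, and
\[
\|g_t-g_t^0\|_{V_t}^2=\sigma_t^2-(\sigma_t^0)^2\le2\log\frac{1+\sigma_t^2}{1+(\sigma_t^0)^2}.
\]
Let $\mathbf K$ and $\mathbf K^0$ be the Gram matrices of $(u_t)$ and $(Pu_t)$. The right-hand sides sum to $2\log\det(I+\mathbf K)-2\log\det(I+\mathbf K^0)$. The difference $\mathbf K-\mathbf K^0$ has rank at most $k$. By Weyl's inequality, the $(j+k)$-th largest eigenvalue of $\mathbf K$ is at most the $j$-th largest of $\mathbf K^0$. The $k$ largest eigenvalues of $\mathbf K$ are at most $T$. Hence
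\begin{equation}\label{eq:gcompare}
\sum_t\|g_t-g_t^0\|_{V_t}^2=\sum_t\big(\sigma_t^2-(\sigma_t^0)^2\big)\le2k\log(1+T).
\end{equation}
Together with $\sigma_t^0\le\|Pu_t\|$ and \eqref{eq:small}, this proves \eqref{eq:near}.

\emph{Step 3: comparing $e_s$ with $e_s^0$.} If $z_s$ repeats an earlier point, then $e_s=e_s^0=0$. Otherwise, let $p_s>0$ be the distance from $u_s$ to the span of $u_1,\dots,u_{s-1}$. Let $p_s^0>0$ be its distance to the span of these vectors and $\phi(\cG)$. Then $p_s^0e_s^0$ is an orthogonal projection of $p_se_s$, so
\[
\|e_s-e_s^0\|^2=2(1-p_s^0/p_s)\le2\log(p_s/p_s^0).
\]
Compute the Gram determinant of the distinct $u_s$ together with $\phi(\cG)$ by Gram--Schmidt, once with the grid first and once with the grid last. This gives
\[
\prod_s\frac{p_s}{p_s^0}=\prod_{j=1}^k\frac{\pi_j}{\pi_j'},
\]
where $\pi_j$ and $\pi_j'$ are the residual norms of the grid vectors in the two orders.

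We have $\pi_j\le1$. A smooth bump of height $1$ and radius $\varrho$ around a grid point has norm at most $C\varrho^{-\nu}$. It vanishes at all the $z_t$ and at the other grid points, so $\pi_j'\ge c\varrho^\nu$. Since $\varrho\ge1/(8mT^2)$, we obtain
\begin{equation}\label{eq:ecompare}
\sum_s\|e_s-e_s^0\|^2\le C\log T .
\end{equation}

\emph{Step 4: locality in $\cH^0$.} For $z\in3B$, inequality \eqref{eq:operator} for $(Pu_t)$, Bessel's inequality and \eqref{eq:small} give
\[
\sum_tg_t^0(z)^2+\sum_se_s^0(z)^2\le3\|P\phi(z)\|^2\le CR^{2\nu}.
\]
As $2m=2\nu+n$, it follows that
\begin{equation}\label{eq:mass}
R^{-2m}\int_{3B}\Big(\sum_t(g_t^0)^2+\sum_s(e_s^0)^2\Big)\le C .
\end{equation}
Let $\chi_1$ and $\chi_2$ be the cutoffs of Lemma~\ref{lem:cacc}. Multiplication by either one preserves $\cH^0$.

Suppose that $z_t\notin3B$. Then $h=\chi_1^{2m}g_t^0$ vanishes at $z_t$, so
\[
0=h(z_t)=\ip{g_t^0}{V_th}=\ip{g_t^0}{h}+\sum_{s<t}\chi_1(z_s)^{2m}g_t^0(z_s)^2 .
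\]
Apply Lemma~\ref{lem:cacc} and sum over $t$ using \eqref{eq:mass}:
\begin{equation}\label{eq:gloc}
\sum_{t:\,z_t\notin3B}\Big(E_{2B}(g_t^0)+\sum_{s<t:\,z_s\in B}g_t^0(z_s)^2\Big)\le C .
\end{equation}

Suppose that $z_s\in B$. Then $h=\chi_2^{2m}e_s^0$ vanishes on $\cG$ and at $z_1,\dots,z_s$. The function $e_s^0$ lies in the span of the feature vectors of these points, so $\ip{e_s^0}{h}=0$. The same lemma and \eqref{eq:mass} give
\begin{equation}\label{eq:eloc}
\sum_{s:\,z_s\in B}E_{(2B)^c}(e_s^0)\le C .
\end{equation}

Now write $\ip{g_t^0}{e_s^0}=E_{2B}(g_t^0,e_s^0)+E_{(2B)^c}(g_t^0,e_s^0)$. The functional $E_U(f,\cdot)$ has norm at most $E_U(f)^{1/2}$ on $\cH$. Bessel's inequality and \eqref{eq:operator} therefore give
\[
\sum_sE_{2B}(g_t^0,e_s^0)^2\le E_{2B}(g_t^0),\qquad
\sum_tE_{(2B)^c}(g_t^0,e_s^0)^2\le2E_{(2B)^c}(e_s^0).
\]
Combining these bounds with \eqref{eq:gloc} and \eqref{eq:eloc}, we find
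\begin{equation}\label{eq:zero}
\sum_{t:\,z_t\notin3B}\ \sum_{s<t:\,z_s\in B}\Big(g_t^0(z_s)^2+\ip{g_t^0}{e_s^0}^2\Big)\le C .
\end{equation}

\emph{Step 5: conclusion.} For $s<t$, the entry $a_{ts}$ is the Euclidean norm of the sum of the three vectors
\[
\begin{pmatrix}g_t^0(z_s)\\ \ip{g_t^0}{e_s^0}\end{pmatrix},\qquad
\begin{pmatrix}(g_t-g_t^0)(z_s)\\ \ip{g_t-g_t^0}{e_s}\end{pmatrix},\qquad
\begin{pmatrix}0\\ \ip{g_t^0}{e_s-e_s^0}\end{pmatrix}.
\]
The first is controlled by \eqref{eq:zero}. The squared norms of the second sum over $s<t$ to at most $\|g_t-g_t^0\|^2_{V_t}$, and \eqref{eq:gcompare} applies. By \eqref{eq:operator}, those of the third sum over $t$ to at most $2\|e_s-e_s^0\|^2$, and \eqref{eq:ecompare} applies. This proves \eqref{eq:far}.
\end{proof}

The next lemma is a Caccioppoli inequality. We include its proof because we need it with an unbounded region and with constants independent of $R$.

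\begin{lemma}\label{lem:cacc}
Let $B$ be a cube of side $R\le2$, and put $U_1=2B$ and $U_2=(2B)^c$. There are smooth functions $\chi_1,\chi_2:\R^n\to[0,1]$ with $\chi_l=1$ on $U_l$, $\chi_1=0$ outside $3B$ and $\chi_2=0$ on $B$, such that for all $f\in\cH$ and $l\in\{1,2\}$,
\[
\ip{f}{\chi_l^{2m}f}\ge\tfrac12E_{U_l}(f)-CR^{-2m}\int_{3B}f^2 .
\]
\end{lemma}

\begin{proof}
Rescale two fixed cutoffs, so that $|\partial^\gamma\chi_l|\le CR^{-|\gamma|}$ for $|\gamma|\le m$. Write $\chi=\chi_l$. Set $\zeta=\chi_1$ if $l=1$, and $\zeta=\chi_1\chi_2$ if $l=2$. In both cases $\zeta$ vanishes outside $3B$, $\zeta\le\chi$, and $\zeta=\chi$ on the support of $\nabla\chi$. Define
\[
A_j^2=R^{2(j-m)}\sum_{|\alpha|=j}\int_{3B}\zeta^{2j}(\partial^\alpha f)^2,\qquad0\le j\le m .
\]
For $1\le j<m$, one integration by parts and Cauchy--Schwarz give
\[
A_j^2\le CA_{j-1}(A_{j+1}+A_j).
\]
Thus $A_j\le\epsilon A_{j+1}+C_\epsilon A_{j-1}$ for every $\epsilon>0$. By induction on $j$, we get $A_j\le\epsilon A_{j+1}+C_\epsilon A_0$ for every $\epsilon>0$. Chaining these bounds gives
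\begin{equation}\label{eq:interp}
A_j\le\epsilon A_m+C_\epsilon A_0\qquad\text{for all }j<m .
\end{equation}

Expand $\ip{f}{\chi^{2m}f}$ by \eqref{eq:sobolev} and the Leibniz rule. The terms in which no derivative falls on $\chi^{2m}$ sum to
\[
\mathcal E=\sum_{|\alpha|\le m}c_\alpha\int\chi^{2m}(\partial^\alpha f)^2\ge\max\{E_{U_l}(f),\,cA_m^2\}.
\]
Every other term is a bounded multiple of $\int\partial^\alpha f\,\partial^{\alpha-\beta}(\chi^{2m})\,\partial^\beta f$, where $j=|\beta|<i=|\alpha|\le m$. We have
\[
|\partial^{\alpha-\beta}(\chi^{2m})|\le CR^{j-i}\zeta^{2m-i+j}\le CR^{j-i}\zeta^{i+j}.
\]
So such a term is at most $CR^{2(m-i)}A_iA_j\le CA_iA_j$ in absolute value. By \eqref{eq:interp} with $\epsilon$ small and Young's inequality, these terms total at most $\mathcal E/2+CA_0^2$.
\end{proof}

We also used the following standard estimate on polynomial approximation \citep[Section~4.3]{brenner2008}.

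\begin{lemma}[Bramble--Hilbert]\label{lem:bh}
Let $m>n/2$, and let $\Omega\subset\R^n$ be a cube of side $R$. For every $f\in H^m(\Omega)$, there is a polynomial $p$ of degree less than $m$ such that
\[
\sup_\Omega|f-p|\le C_{m,n}\,R^{m-n/2}\Big(\sum_{|\alpha|=m}\int_\Omega(\partial^\alpha f)^2\Big)^{1/2}.
\]
\end{lemma}

\section{Conclusions}

Identity \eqref{eq:identity} reduces the noise of adaptive least squares to scalar martingales whose variances sum to at most the elliptical potential. It holds for every noise sequence, so other scalar inequalities, including ones for heavy tails, could replace the Gaussian mixture used here.

Two questions remain open. Proposition~\ref{prop:main} holds for every kernel with $K(z,z)\le1$, but our proof of Proposition~\ref{prop:matern} needs $2\nu$ to be an integer, because it uses a local expression for the norm. Also, Corollary~\ref{cor:ucb} concerns the bonus built from $Z_t$. It does not determine the regret of GP-UCB with a bonus proportional to the posterior standard deviation.

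\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.

\bibitem[Anderson and Moore(1976)]{anderson1976}
B.~D.~O. Anderson and J.~B. Moore.
A matrix Kronecker lemma. \emph{Linear Algebra and its Applications}, 15, 1976.

\bibitem[Anderson and Taylor(1979)]{anderson1979}
T.~W. Anderson and J.~B. Taylor.
Strong consistency of least squares estimates in dynamic models. \emph{Annals of Statistics}, 7, 1979.

\bibitem[Bebendorf and Hackbusch(2003)]{bebendorf2003}
M.~Bebendorf and W.~Hackbusch.
Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. \emph{Numerische Mathematik}, 95, 2003.

\bibitem[Brenner and Scott(2008)]{brenner2008}
S.~C. Brenner and L.~R. Scott.
\emph{The Mathematical Theory of Finite Element Methods}. Springer, third edition, 2008.

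\bibitem[Carpentier et~al.(2020)]{carpentier2020}
A.~Carpentier, C.~Vernade, and Y.~Abbasi-Yadkori.
The elliptical potential lemma revisited. arXiv preprint, 2020.

\bibitem[Chowdhury and Gopalan(2017)]{chowdhury2017}
S.~R. Chowdhury and A.~Gopalan.
On kernelized multi-armed bandits. In \emph{ICML}, 2017.

\bibitem[Khamaru et~al.(2021)]{khamaru2021}
K.~Khamaru, Y.~Deshpande, T.~Lattimore, L.~Mackey, and M.~J. Wainwright.
Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.

\bibitem[Lai and Wei(1982)]{lai1982}
T.~L. Lai and C.~Z. Wei.
Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics}, 10, 1982.

\bibitem[Lattimore(2023)]{lattimore2023}
T.~Lattimore.
A lower bound for linear and kernel regression with adaptive covariates. In \emph{COLT}, 2023.

\bibitem[Li and Scarlett(2022)]{li2022}
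Z.~Li and J.~Scarlett.
Gaussian process bandit optimization with few batches. In \emph{AISTATS}, 2022.

\bibitem[Lin et~al.(2023)]{lin2023}
L.~Lin, M.~Ying, S.~Ghosh, K.~Khamaru, and C.-H. Zhang.
Statistical limits of adaptive linear models: Low-dimensional estimation and inference. arXiv:2310.00532, 2023.

\bibitem[Liu et~al.(2021)]{liu2021}
Y.~Liu, Y.~Wang, and A.~Singh.
Smooth bandit optimization: Generalization to H\"older space. In \emph{AISTATS}, 2021.

\bibitem[Robbins(1970)]{robbins1970}
H.~Robbins.
Statistical methods related to the law of the iterated logarithm. \emph{Annals of Mathematical Statistics}, 41, 1970.

\bibitem[Scarlett et~al.(2017)]{scarlett2017}
J.~Scarlett, I.~Bogunovic, and V.~Cevher.
Lower bounds on regret for noisy Gaussian process bandit optimization. In \emph{COLT}, 2017.

\bibitem[Sch\"afer et~al.(2021)]{schafer2021}
F.~Sch\"afer, T.~J. Sullivan, and H.~Owhadi.
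Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. \emph{Multiscale Modeling and Simulation}, 19, 2021.

\bibitem[Vakili and Olkhovskaya(2023)]{vakili2023}
S.~Vakili and J.~Olkhovskaya.
Kernelized reinforcement learning with order optimal regret bounds. In \emph{NeurIPS}, 2023.

\bibitem[Vakili et~al.(2021a)]{vakili2021gain}
S.~Vakili, K.~Khezeli, and V.~Picheny.
On information gain and regret bounds in Gaussian process bandits. In \emph{AISTATS}, 2021.

\bibitem[Vakili et~al.(2021b)]{vakili2021open}
S.~Vakili, J.~Scarlett, and T.~Javidi.
Open problem: Tight online confidence intervals for RKHS elements. In \emph{COLT}, 2021.

\bibitem[Valko et~al.(2013)]{valko2013}
M.~Valko, N.~Korda, R.~Munos, I.~Flaounas, and N.~Cristianini.
Finite-time analysis of kernelised contextual bandits. In \emph{UAI}, 2013.

\bibitem[Wendland(2005)]{wendland2005}
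H.~Wendland.
\emph{Scattered Data Approximation}. Cambridge University Press, 2005.

\bibitem[Whitehouse et~al.(2023)]{whitehouse2023}
J.~Whitehouse, Z.~S. Wu, and A.~Ramdas.
On the sublinear regret of GP-UCB. In \emph{NeurIPS}, 2023.

\end{thebibliography}

\end{document}
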